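\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{fullpage}
\def\bR{{\mathbb{R}}}
\def\bE{{\mathbb{E}}}
\def\bP{{\mathbb{P}}}
\def\dx{{\Delta x}}
\def\dt{{\Delta t}}
\def\eps{\varepsilon}
\def\calF{{\cal F}}

\title{A short proof of error bounds for non-parametric estimation of Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bounds of Chen and Timofeyev for the bias and the mean squared error of binned estimators of drift and diffusion coefficients.
We first compute the moments of a single increment from It\^o's formula for a stopped process.
Orthogonality of martingale differences then gives the error of both estimators in one calculation.
The proof uses no iterated stochastic integrals and no growth conditions on the coefficients, and it applies whenever the errors in question are finite.
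The resulting bounds are stronger than the original ones. In particular, consistency requires no relation between the bin size and the time-step.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Long time-series from turbulence, geophysics and molecular dynamics are often modeled by a stochastic differential equation (SDE) with unknown drift $A$ and diffusion $D$.
A common way to recover these functions near a point $x_k$ is to collect $M$ observations in a bin of width $\dx$ around $x_k$, and to average the increments and the squared increments over the next time-step $\dt$.
The main result of Chen and Timofeyev \cite[Section 5]{ct} describes the mean squared error (MSE) of the resulting estimators:
\begin{align}
\| \hat{A}(x_k) - A(x_k) \|_2^2 &\le C \left( \sqrt{\dt} + \frac{1}{M\dt} + \dx^2 + \frac{\dx}{\sqrt{\dt}} \right) + h.o.t.,
\label{ctA} \\
\| \hat{D}^2(x_k) - D^2(x_k) \|_2^2 &\le C \left(\frac{1}{M} +\dx + \dt \right)+ h.o.t.
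\label{ctD}
\end{align}
They also show that both biases are $O(\dx^2+\dt)$.
Their proof replaces each increment by seven terms of its It\^o-Taylor expansion and estimates, case by case, products of up to four iterated integrals.

The purpose of this paper is to prove these results, in a stronger form, from the single formula
\[
\bE\left[(X_t-x)^n \,|\, X_0=x\right] = c_n(x)\,t+O(t^2), \qquad (c_1,c_2,c_3,c_4)=(A,D^2,0,0).
\]
An estimator built from $p$-th powers of increments has its mean governed by $c_p$ and its variance governed by $c_{2p}$.
The variance is therefore of order $1/(M\dt)$ for the drift, because $c_2=D^2$, and of order $1/M$ for the diffusion, because $c_4=0$.

Several ingredients are well known.
The moment formula is the beginning of the Kramers-Moyal expansion, which is usually justified under polynomial growth conditions (e.g. \cite{fz}).
Splitting the error into a martingale and a remainder is standard in the statistics of diffusions \cite{hoffmann,cgr,gp}, and so is the use of stopping times to fix the number of observations near a point \cite{hoffmann,gp}.
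The closest result we know is due to Galtchouk and Pergamenshchikov \cite[Theorem 4.4]{gp}.
They bound the mean absolute error of a sequential version of $\hat A$, with no term like $\dx/\sqrt{\dt}$, for globally Lipschitz drift and bounded diffusion.
Comte, Genon-Catalot and Rozenholc \cite{cgr} treat least-squares estimators of both coefficients, for linearly growing drift and bounded diffusion.
They use a separate decomposition for each coefficient, with six error terms in the case of the diffusion.
The assumptions of \cite{gp,cgr} exclude all three examples in \cite{ct}, where the drift is cubic.
Our contribution is a brief, self-contained derivation of the moment formula without growth conditions, and its use for both estimators at once.
The only tools needed for the MSE are It\^o's formula, pathwise uniqueness, and the strong Markov property.

Section \ref{sec:setup} describes the estimators and the assumptions, and section \ref{sec:moments} proves the moment formula.
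The bias and the MSE are obtained in sections \ref{sec:bias} and \ref{sec:mse}, the main results being \eqref{MSEA} and \eqref{MSED}.
Section \ref{sec:ex} checks the assumptions for the examples of \cite{ct}, and section \ref{sec:conc} concludes.
The appendix, which is not used in the proof of the bounds, computes the leading constants.

\section{Non-parametric estimation of drift and diffusion}
\label{sec:setup}

We work in the setting of \cite{ct}. The scalar equation
\begin{equation}
\label{sde}
dX_t = A(X_t)\, dt + D(X_t)\, dW_t
\end{equation}
has coefficients $A,D\in C^2(\bR)$, and its solutions exist for all times.
It has a stationary density $\rho$, which is positive and $C^1$ near the point of estimation $x_k$.
The coefficients are locally Lipschitz, so solutions are pathwise unique and strong Markov \cite[Chapter 5]{ks}.
We write $\calF_t$ for the filtration, and $\bP_x$, $\bE_x$ for probability and expectation when $X_0=x$. We also put
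\[
c_1=A, \qquad c_2=D^2, \qquad c_n=0 \quad\text{for } n\ge 3.
\]

\subsection{Estimators for drift and diffusion}
\label{sec:est}

The process is observed at multiples of $\dt$.
Let $t_1<\dots<t_M$ be the first $M$ observation times at which it lies in $Bin_k=[x_k-\dx/2,\,x_k+\dx/2]$.
As in \cite{ct}, the trajectory is assumed to supply $M$ such times.
For the MSE we only use that the $t_j$ are finite stopping times with
\begin{equation}
\label{times}
X_{t_j}\in Bin_k, \qquad t_{j+1}\ge t_j+\dt.
\end{equation}
Thus any other selection rule which does not look into the future is allowed as well, and so is any initial distribution.
For $p=1,2$ define
\begin{equation}
\label{est}
\hat c_p=\frac1M\sum_{j=1}^M Z_j, \qquad Z_j=\frac{(X_{t_j+\dt}-X_{t_j})^p}{\dt}.
\end{equation}
The estimators of \cite{ct} are $\hat A(x_k)=\hat c_1$ and $\hat D^2(x_k)=\hat c_2$.

A bound on the MSE presupposes that the MSE is finite, and we make this explicit.
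When studying $\hat c_p$ we assume that, for some $\delta>0$,
\begin{equation}
\label{finite}
\int_{x_k-\delta}^{x_k+\delta}\bE_x\left[(X_t-x)^{2p}\right]\rho(x)\,dx<\infty \quad\text{for all sufficiently small } t.
\end{equation}
This says exactly that the MSE of $\hat c_p$ is finite for one stationary observation conditioned to lie in the bin, with $\dx=2\delta$ and $\dt=t$.
Hence \eqref{ctA} implies \eqref{finite} for $p=1$, and \eqref{ctD} implies it for $p=2$, so no generality is lost.
By stationarity, \eqref{finite} holds whenever $\int x^{2p}\rho(x)\,dx<\infty$.

From now on $p\in\{1,2\}$ is fixed.
We decrease $\delta$ so that $\rho$ is positive and $C^1$ on $[x_k-\delta,x_k+\delta]$, and we set $r=\delta/3$.
The constants denoted by $C$ or implied by $O(\cdot)$ depend only on equation \eqref{sde}, on $x_k$ and $r$, and on the order of the moment considered.
They do not depend on $M$, $\dt$, $\dx$ or the selection rule.

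\subsection{Expectation with respect to the Truncated Density}
\label{sec:trunc}

This subsection is needed only for the bias.
Let $\dx\le 2r$, and let $p_k=\rho/G_k$ on $Bin_k$, where $G_k=\int_{Bin_k}\rho(x)\,dx\ge \dx/C$.
Since the bin is symmetric about $x_k$,
\[
\bE_{p_k}[x-x_k]=G_k^{-1}\int_{Bin_k}(x-x_k)\left(\rho(x)-\rho(x_k)\right)dx=O(\dx^2).
\]
Taylor's formula then gives
\begin{equation}
\label{Epk}
\bE_{p_k}[c_p(x)]=c_p(x_k)+O(\dx^2).
\end{equation}

In \cite[Section 2.2]{ct} each $X_{t_j}$ is taken to have density $p_k$.
This is the case when $X_0$ has density $p_k$ and $t_1=0$.
Indeed, a stationary sequence conditioned to start in a set of positive probability returns to that set infinitely often, and its values at the successive visits are identically distributed (Poincar\'e recurrence and Kakutani's induced transformation \cite[Chapter 2]{petersen}).

\section{Moment Expansions}
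\label{sec:moments}

We show that there is $T\in(0,1]$ such that
\begin{equation}
\label{KM}
\bE_x\left[(X_t-x)^n\right]=c_n(x)\,t+O(t^2) \qquad\text{for } 1\le n\le 2p,
\end{equation}
uniformly in $|x-x_k|\le r$ and $0\le t\le T$.
We prove this first for a stopped process and then remove the stopping.

\medskip\noindent
{\bf Step 1: The stopped process.}
Let $X_0=x$, let $\sigma$ be the first time at which $|X_t-x|=r$, and put
\[
Y_t=X_{t\wedge\sigma}-x, \qquad \mu_n(t)=\bE_x[Y_t^n].
\]
For every $n\ge1$, It\^o's formula gives
\begin{equation}
\label{ito}
\mu_n(t)=\int_0^t\bE_x[g_n(Y_s)]\,ds, \qquad
g_n(y)=\begin{cases}
n y^{n-1}A(x+y)+\binom n2 y^{n-2}D^2(x+y), & |y|<r,\\
0, & |y|=r.
\end{cases}
\end{equation}
Here the second term is absent for $n=1$, and the stochastic integral has mean zero because its integrand is bounded.
The function $g_n$ is bounded, so $\mu_n(t)=O(t)$. Moreover,
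\[
g_n(y)=c_n(x)+g_n'(0)\,y+O(y^2) \qquad\text{for } |y|\le r.
\]
For $|y|<r$ this is Taylor's formula, and for $|y|=r$ it holds because $y^2$ is then a fixed positive number.
Substituting it into \eqref{ito} and using $\mu_1(s),\mu_2(s)=O(s)$, we obtain
\begin{equation}
\label{mu}
\mu_n(t)=c_n(x)\,t+\int_0^t O\big(|\mu_1(s)|+\mu_2(s)\big)\,ds=c_n(x)\,t+O(t^2).
\end{equation}
In particular, since $c_4=0$,
\begin{equation}
\label{exit}
\bP_x(\sigma\le t)\le r^{-4}\mu_4(t)=O(t^2).
\end{equation}

\medskip\noindent
{\bf Step 2: Finite moments are locally bounded.}
We claim that for some $T\in(0,1]$,
\begin{equation}
\label{locb}
\bE_y\left[X_t^{2p}\right]\le C \qquad\text{for } |y-x_k|\le 2r, \quad 0\le t\le T.
\end{equation}
Write $\bE_y[X_t^{2p}]=u_+(t,y)+u_-(t,y)$, where $u_\pm(t,y)=\bE_y[\max(\pm X_t,0)^{2p}]$.
Two solutions driven by the same Brownian motion cannot cross, since by pathwise uniqueness they coincide once they meet.
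This classical comparison shows that $u_+$ is non-decreasing and $u_-$ is non-increasing in $y$.

Now start $X$ from the normalized restriction of $\rho$ to $[x_k-3r,\,x_k+3r]$.
Paths are continuous, so for small $T$ each of the events
\[
\{X_s>x_k+2r \text{ for all } s\le T\}, \qquad \{X_s<x_k-2r \text{ for all } s\le T\}
\]
has probability at least some $q>0$. By \eqref{finite} we can choose such a $T$ with $\bE[X_T^{2p}]<\infty$.
For $t$ and $y$ as in \eqref{locb}, the Markov property at time $T-t$ gives
\[
\bE\left[X_T^{2p}\right]=\bE\left[u_+(t,X_{T-t})+u_-(t,X_{T-t})\right]\ge q\,\big(u_+(t,y)+u_-(t,y)\big),
\]
which proves \eqref{locb}.

\medskip\noindent
{\bf Step 3: Removing the stopping.}
The variables $X_t-x$ and $Y_t$ agree unless $\sigma\le t$. On that event $|X_\sigma-x_k|\le 2r$.
The strong Markov property at $\sigma$ and \eqref{locb} therefore give, for $n\le 2p$ and $t\le T$,
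\begin{equation}
\label{unstop}
\left|\bE_x\left[(X_t-x)^n\right]-\mu_n(t)\right|\le C\,\bE_x\left[1+X_t^{2p};\ \sigma\le t\right]\le C\,\bP_x(\sigma\le t).
\end{equation}
Together with \eqref{mu} and \eqref{exit}, this proves \eqref{KM}.

\section{Bias of the Drift and Diffusion Estimators}
\label{sec:bias}

Let $\dx\le 2r$ and $\dt\le T$.
By the strong Markov property at $t_j$, formula \eqref{KM} with $n=p$ and with $n=2p$ reads
\begin{equation}
\label{cond}
\bE[Z_j\,|\,\calF_{t_j}]=c_p(X_{t_j})+O(\dt), \qquad
\bE[Z_j^2\,|\,\calF_{t_j}]=\frac{c_{2p}(X_{t_j})}{\dt}+O(1),
\end{equation}
with non-random implied constants.
If the $X_{t_j}$ have density $p_k$, as in section \ref{sec:trunc}, we take expectations in the first identity and apply \eqref{Epk}. This yields the bias estimates of \cite[Section 4]{ct},
\begin{equation}
\label{bias}
\bE[\hat A(x_k)]=A(x_k)+O(\dx^2+\dt), \qquad
\bE[\hat D^2(x_k)]=D^2(x_k)+O(\dx^2+\dt).
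\end{equation}

\section{MSE of the Drift and Diffusion Estimators}
\label{sec:mse}

Here the distribution of the $X_{t_j}$ inside the bin plays no role.
Put $\xi_j=Z_j-\bE[Z_j\,|\,\calF_{t_j}]$.
Since $c_p$ is Lipschitz near $x_k$, the first identity in \eqref{cond} gives
\begin{equation}
\label{split}
\hat c_p-c_p(x_k)=S+R, \qquad S=\frac1M\sum_{j=1}^M\xi_j, \qquad |R|\le C(\dx+\dt).
\end{equation}
For $i<j$ the variable $\xi_i$ is $\calF_{t_j}$-measurable by \eqref{times}, so $\bE[\xi_i\xi_j]=0$.
Also $\bE[\xi_j^2]\le\bE[Z_j^2]$. The second identity in \eqref{cond} now gives
\begin{equation}
\label{MSE}
\|\hat c_p-c_p(x_k)\|_2^2\le \frac{2}{M^2}\sum_{j=1}^M\bE[Z_j^2]+2\,\bE[R^2]
\le \frac{2}{M\dt}\,\max_{Bin_k}c_{2p}+C\left(\frac1M+\dx^2+\dt^2\right).
\end{equation}
Both main results are special cases of this inequality.

\subsection{MSE of the Drift Estimator}

For $p=1$ we have $c_{2p}=D^2$.
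Thus, if \eqref{finite} holds with $p=1$, then for all $M\ge1$, $\dx\le 2r$ and $\dt\le T$,
\begin{equation}
\label{MSEA}
\boxed{\;\|\hat A(x_k)-A(x_k)\|_2^2\le C\left(\frac1{M\dt}+\dx^2+\dt^2\right).\;}
\end{equation}
Since $\dt^2\le\sqrt{\dt}$, this proves \eqref{ctA}, with no higher-order terms and without the term $\dx/\sqrt{\dt}$.
The estimator is consistent as soon as $M\dt\to\infty$, $\dt\to0$ and $\dx\to0$.
The further condition $\dx/\sqrt{\dt}\to0$ of \cite{ct} can be dropped.

\subsection{MSE of the Diffusion Estimator}

For $p=2$ we have $c_{2p}=0$.
Thus, if \eqref{finite} holds with $p=2$, then for all $M\ge1$, $\dx\le 2r$ and $\dt\le T$,
\begin{equation}
\label{MSED}
\boxed{\;\|\hat D^2(x_k)-D^2(x_k)\|_2^2\le C\left(\frac1{M}+\dx^2+\dt^2\right).\;}
\end{equation}
This proves \eqref{ctD}, with $\dx+\dt$ improved to $\dx^2+\dt^2$.
In \cite{ct} relation \eqref{ctD} is written with an equality sign, although it is derived as an upper bound.
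It holds as an equality in the sense that the MSE is $2D^4(x_k)/M+O(\dx+\dt)$; see Appendix \ref{ap}.

\subsection{Comments on the conditioning}

In \cite{ct} the MSE is written as an expectation conditioned on $X_{t_j}\in Bin_k$ for all $j$, and the noise after time $t_j$ is treated as independent of the past.
Section \ref{sec:est} is a precise form of this convention, in which the conditioning event has probability one.
It also matches the simulations in \cite{ct}, which run until each bin holds $M$ points.
If only a finite piece of the trajectory is available, and it contains $M$ points of the bin with probability $\pi$, then conditioning on this event multiplies \eqref{MSEA} and \eqref{MSED} by at most $1/\pi$.

One cannot instead fix arbitrary deterministic times and condition on all of them being visits, because \eqref{ctD} is then false when $D(x_k)\ne0$.
To see this, take $t_j=j\dt$. The first $M-1$ increments are at most $\dx$ in size, so $0\le\hat D^2(x_k)\le \dx^2/\dt+Z_M/M$.
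By \eqref{cond}, this tends to zero in mean square when $\dx=\dt\to0$ and $M\to\infty$.

\section{Examples}
\label{sec:ex}

We check the assumptions for the three models simulated in \cite[Section 6]{ct}, using the formula $\rho\propto D^{-2}\exp\left(\int 2A/D^2\right)$.

\subsubsection*{The Cubic Process}
Here $A(x)=-x^3$ and $D(x)=(1+x)/\sqrt2$.
The stationary density lives on $(-1,\infty)$, where it is smooth and positive, and $\log\rho(x)\sim-2x^2$ as $x\to\infty$.
All its moments are finite, so \eqref{bias}, \eqref{MSEA} and \eqref{MSED} hold at every $x_k>-1$.

\subsubsection*{The Double-Well Potential}
Here $A(x)=-2x(x^2-1/2)$, and either $D(x)=1/2$ or $D(x)=(1+x^2)/2$. The stationary densities are proportional to
\[
e^{4x^2-4x^4} \qquad\text{and}\qquad (1+x^2)^{-10}\,e^{-12/(1+x^2)},
\]
respectively. Both have a finite fourth moment, so the results hold at every $x_k$.

\subsubsection*{Discussion}
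Smoothness and stationarity alone do not make the MSE finite.
Let $U_t$ be an Ornstein-Uhlenbeck process and put $X_t=\sinh(U_t+U_t^3)$.
Then $X_t$ solves an equation \eqref{sde} with smooth coefficients and a smooth positive stationary density, but $\bE_x|X_t|=\infty$ for all $x$ and all $t>0$.
Condition \eqref{finite} excludes only cases in which, as here, the MSE is infinite for arbitrarily small $\dx$ and $\dt$.

\section{Conclusion}
\label{sec:conc}

The bias and MSE estimates of Chen and Timofeyev follow from the one-step moment formula \eqref{KM} and the orthogonality of the centered terms $\xi_j$.
The argument leaves no uncontrolled remainder, and its one integrability assumption is necessary for the conclusion.
For both estimators, discretization contributes only $O(\dx^2+\dt^2)$ to the MSE bound.
This agrees with the numerical results of \cite{ct}, where the errors hardly depend on $\dx$ and are dominated by $1/(M\dt)$ for the drift and by $1/M$ for the diffusion.

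\appendix
\section{Leading Constants in the MSE}
\label{ap}

If the coefficients are frozen in the bin, the increments are independent Gaussians and the two estimators have leading variances $D^2(x_k)/(M\dt)$ and $2D^4(x_k)/M$ (e.g. \cite[Proposition 1]{aph}).
We show that the same constants appear for \eqref{sde}.
Put $\eps=\dx+\dt$. By \eqref{split} and the Cauchy-Schwarz inequality,
\begin{equation}
\label{twosided}
\|\hat c_p-c_p(x_k)\|_2^2=\|S\|_2^2+O\left(\eps\|S\|_2+\eps^2\right), \qquad
\|S\|_2^2=\frac1{M^2}\sum_{j=1}^M\bE[\xi_j^2].
\end{equation}

\medskip\noindent
{\bf Drift:}
By \eqref{cond}, $\bE[\xi_j^2]=(D^2(x_k)+O(\eps))/\dt$. Hence
\[
\|\hat A(x_k)-A(x_k)\|_2^2=\frac{D^2(x_k)+O(\eps)}{M\dt}+O\left(\frac{\eps}{\sqrt{M\dt}}+\eps^2\right).
\]

\medskip\noindent
{\bf Diffusion:}
We need one more term of the fourth moment. In the notation of section \ref{sec:moments}, for $|y|\le r$,
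\[
g_4(y)=6D^2(x)\,y^2+\left(4A(x)+6(D^2)'(x)\right)y^3+O(y^4), \qquad g_6(y)=O(y^4).
\]
By \eqref{mu}, $\mu_2(s)=D^2(x)s+O(s^2)$ and $\mu_3(s),\mu_4(s)=O(s^2)$. So \eqref{ito} gives
\[
\mu_4(t)=3D^4(x)\,t^2+O(t^3), \qquad \bP_x(\sigma\le t)\le r^{-6}\mu_6(t)=O(t^3).
\]
It follows from \eqref{unstop} that $\bE_x[(X_t-x)^4]=3D^4(x)t^2+O(t^3)$.
Subtracting the square of the conditional mean in \eqref{cond}, we get $\bE[\xi_j^2]=2D^4(x_k)+O(\eps)$, and \eqref{twosided} becomes
\[
\|\hat D^2(x_k)-D^2(x_k)\|_2^2=\frac{2D^4(x_k)}{M}+O\left(\frac{\eps}{\sqrt M}+\eps^2\right).
\]

\end{document}
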